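# Fairness of No-Regret Learning in Opportunistic Spectrum Access: Square-Root and Cube-Root Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In the channel selection game of Xu, Wang, Wu, Anpalagan and Yao, every pure Nash equilibrium has Jain's fairness index at least 8/9 when contention overhead is negligible. We ask how much fairness remains if the users only have vanishing regret, so that play approaches the coarse correlated equilibria (CCE), or vanishing swap regret, so that it approaches the correlated equilibria (CE). For negligible overhead, we determine the exact infimum of the index over CCE, which is $0.74250\ldots$. With $N$ users, the largest ratio between two long-run throughputs is then $(2-\sqrt2)\sqrt N+O(1)$ at CCE and $(2N)^{1/3}+O(1)$ at CE, compared with 2 at Nash equilibria. With overhead, the index at CCE is bounded away from zero exactly when the throughput loss function is. If a user's throughput decays as $s^{-\alpha}$ with the channel load $s$, where $\alpha\ge1$, the normalized throughputs have bounded moments exactly up to order $1+1/\alpha$ at CCE and $1+2/\alpha$ at CE. The results are worst-case over channel parameters and equilibria.

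***Index Terms*—**Opportunistic spectrum access, distributed channel selection, Jain's fairness index, no-regret learning, correlated equilibrium.

## I. INTRODUCTION

In opportunistic spectrum access (OSA), secondary users compete for licensed channels whose statistics they do not know. Xu *et al.* [1] modeled this competition as a potential game and showed that its pure Nash equilibria (NE) are fair. When contention overhead is negligible, no user obtains more than twice the throughput of another, and Jain's fairness index (JFI) [2] is at least 8/9. They expected good fairness to persist in the presence of overhead [1, Remark 2].

This guarantee applies only if the users settle at an NE. Many learning rules for unknown environments promise something weaker, namely that no fixed channel would have been better in hindsight [3]. Stronger rules promise that no systematic replacement of one channel by another would have been better [4], [5]. Users who satisfy these conditions may keep changing channels forever, and their choices may become correlated.

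For efficiency, the distinction often does not matter, since many worst-case bounds for pure NE extend unchanged to no-regret play [6]. We ask the corresponding question about fairness: *how unequal can identical users remain in the long run when none of them has regret?* Our contributions are the following.

- For negligible overhead, we find the exact constant that replaces 8/9 at coarse correlated equilibria (CCE). It is $J^*=0.74250\ldots$, although the throughput ratio on which the proof of 8/9 rests is now unbounded.
- In the same setting, we determine the largest throughput ratio to within an additive constant. It has order $N^{1/2}$ at CCE and order $N^{1/3}$ at correlated equilibria (CE).
- We characterize the loss functions under which CCE have JFI bounded away from zero. For power-law losses, we find the critical moment of the throughput distribution at both CCE and CE.

Section II discusses earlier work and Section III formulates the problem. Sections IV and V treat systems without and with overhead. Section VI gives an example and two extensions, and Section VII concludes. The longer proofs are in the appendices.

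## II. RELATED WORK

The closest result is [1, Theorem 4], which concerns pure NE. The same equal-sharing game appears in [7], which bounds its price of anarchy and gives a bandit algorithm converging to NE. Regret-based spectrum access was studied in [8], [9]. Cigler and Faltings [10] analyzed the JFI of the CE reached by a particular protocol with a coordination signal. There correlation is used to improve fairness, whereas we bound the harm it can do over all equilibria.

Worst-case analysis of no-regret play was developed by Blum *et al.* [11] and Roughgarden [6]. In particular, [11] shows that the makespan on parallel links can exceed the optimum by a factor of order $\sqrt N$. That objective measures the worst link in each round, while ours compares the long-run averages of individual users. Our constructions borrow from [11] the idea of moving an unusual load among identical resources. Inequality in congestion games has also been studied for nonatomic users facing tolls [12], and by simulation for users with different learning rates [13].

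Two of our tools have known origins. Lemma 1 is a dual certificate in the spirit of [14]. Lemma 2 applies the optimality condition of the log-optimal portfolio [15], and its power-utility analogue, to the rates available on the channels. We know of no earlier worst-case bounds on the JFI or on the throughput ratio at CE or CCE of this game.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System model

We use the model of [1], with $N$ users and $M$ channels, $N>M>1$. Channel $m$ has *value* $w_m=\theta_mR_m>0$, the product of its idle probability and its rate. In a profile $a=(a_1,\dots,a_N)$, let $s_m$ be the number of users on channel $m$. The expected throughput of user $n$ in that profile is

$$r_n(a)=w_{a_n}\,g(s_{a_n}),\qquad g(s)=f(s)/s .$$

The throughput loss function $f$ is assumed positive and nonincreasing on $\{1,2,\dots\}$, and is normalized so that $f(1)=1$. We put $f(0)=0$. Negligible overhead means $f(s)=1$ for all $s\ge1$, which we write as $f\equiv1$. We also write $x_+=\max(x,0)$.

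### B. Problem formulation

Let the profile $a$ be random, and put $u_n=\mathbf E[r_n]$ and $u_{\min}=\min_nu_n$. We measure fairness by

$$J=\frac{(\sum_nu_n)^2}{N\sum_nu_n^2},\qquad \rho=\frac{\max_nu_n}{u_{\min}},\qquad \mathcal M_p=\frac1N\sum_n\Big(\frac{u_n}{u_{\min}}\Big)^p\quad(p>0).$$

**Definition 1.** The distribution of $a$ is a *CCE* if $u_n\ge\mathbf E[r_n(m,a_{-n})]$ for all $n,m$. It is a *CE* if

$$\mathbf E\big[\mathbf 1\{a_n=m\}\,(r_n(a)-r_n(k,a_{-n}))\big]\ge0\quad\text{for all }n,m,k .$$

Every NE is a CE, and every CE is a CCE. For a fixed $f$, we seek the worst values of $J$, $\rho$ and $\mathcal M_p$ over all systems and equilibria. We write $\rho_{\rm CCE}(N)$ and $\rho_{\rm CE}(N)$ for the suprema of $\rho$ over systems with $N$ users.

*Remark 1:* Take the distribution to be the empirical distribution of the first $T$ slots. Then $u_n$ is the time-averaged throughput of user $n$, and

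$$\varepsilon_n=\max_m\mathbf E[r_n(m,a_{-n})]-u_n$$

is its average regret. If all regrets are asymptotically nonpositive, every limit point is a CCE. Vanishing swap regret gives a CE in the same way [4], [5]. Our guarantees therefore hold in the limit for all such learning rules. Conversely, our examples have rational probabilities, so each is generated by a periodic hopping schedule with bounded cumulative regret. We do not claim that a particular algorithm, such as the automata of [1], produces these schedules.

Define the *entry rate* of channel $m$, and the best mean entry rate, by

$$e_m=w_m\,g(s_m+1),\qquad v=\max_m\mathbf E[e_m].$$

Since $r_n(m,a_{-n})\ge e_m$, we always have $u_n+\varepsilon_n\ge v$. In particular,

$$u_{\min}\ge v\quad\text{at every CCE.}\tag{1}$$

Independent randomization does not weaken the guarantee of [1].

**Proposition 1.** *Let $g(s)=s^{-\alpha}$ with $\alpha\ge1$. Every mixed NE has $\rho\le2^\alpha$. For $\alpha=1$ it has $J\ge8/9$.*

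*Proof:* Take users $n\ne k$ and a channel $m$ in the support of $k$. Let $X$ count the remaining users on $m$. Then $u_k\le w_m\mathbf E[g(X+1)]$ and $u_n\ge w_m\mathbf E[g(X+2)]\ge2^{-\alpha}u_k$. The last claim follows from $J\ge4\rho/(1+\rho)^2$, as in [1, Appendix B]. ∎

## IV. FAIRNESS WITH NEGLIGIBLE CONTENTION OVERHEAD

### A. Analysis of CCE

For $x>2$, define

$$\lambda(x)=\min_{\sigma\in\mathbb Z,\ \sigma>x}\frac{\sigma(2\sigma-2-x)}{\sigma-x}.\tag{2}$$

With $d=\sigma-x$, the expression being minimized equals

$$2\sigma+(x-2)\frac{\sigma}{\sigma-x}=3x-2+2d+\frac{x(x-2)}d .\tag{3}$$

In particular, $\lambda(x)>2x$. Put

$$\Psi(x)=\begin{cases}x-2,&0\le x\le2,\\ (x-2)\lambda(x)/2,&x>2.\end{cases}$$

In the extremal systems, each user with a large throughput $x$ is accompanied by $\Psi(x)$ users with throughput 1. The following lemma requires no equilibrium assumption.

**Lemma 1.** *Let $f\equiv1$. For any distribution of profiles, any $z\ge v$, and any convex function $h\le\Psi$ on $[0,\infty)$,*

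$$\sum_nh(u_n/z)\le0 .$$

*Proof:* See Appendix A. ∎

Define the constants

$$A=\tfrac32+\sqrt2,\qquad B=\sup_{y>0}\Big[Ay-\frac{\Psi(1+y)+1}{y}\Big].\tag{4}$$

Appendix B shows that $2.4298<B<2.43$.

**Theorem 1.** *Let $f\equiv1$. The infimum of $J$ over all CCE of all systems is*

$$J^*=\frac{4A(A+B-1)}{(2A+B)^2}=0.74250\ldots$$

*Proof:* Put $Q(x)=A(x-1)^2-B(x-1)-1$. By (4), $Q\le\Psi$ on $[1,\infty)$. In particular, $Q(x)\le x-2$ on $[1,2]$. Hence

$$h(x)=\begin{cases}x-2,&0\le x\le1,\\ \max\{x-2,\,Q(x)\},&x\ge1\end{cases}\tag{5}$$

is convex, and $h\le\Psi$.

Let $\mu$ and $\nu$ be the averages of $y_n$ and $y_n^2$, where $y_n=u_n/u_{\min}-1$. By (1), Lemma 1 applies with $z=u_{\min}$, and it gives $A\nu-B\mu\le1$. Writing $t=1+\mu$, we obtain

$$J=\frac{(1+\mu)^2}{1+2\mu+\nu}\ge\frac{At^2}{(2A+B)t-(A+B-1)}\ge J^*.$$

The last step is the arithmetic-geometric mean inequality. Equality holds throughout when

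$$A\nu-B\mu=1\quad\text{and}\quad\mu=\mu^*:=\frac{B-2}{2A+B}.\tag{6}$$

Appendix C constructs CCE that approach (6). ∎

The lemma also protects a single learner, whatever the other users do.

**Corollary 1.** *Let $f\equiv1$. For any distribution of profiles and any user $n$,*

$$u_n+\varepsilon_n\ \ge\ v\ \ge\ \frac12\Big(\frac1N\sum_ku_k^2\Big)^{1/2}.$$

*Proof:* Apply Lemma 1 with $z=v$ and $h(x)=(x^2-4)/2$. ∎

Although the JFI stays bounded below, the throughput ratio grows with $N$.

**Theorem 2.** *Let $f\equiv1$. For all $N\ge3$,*

$$(2-\sqrt2)\sqrt N-1\le\rho_{\rm CCE}(N)\le(2-\sqrt2)\sqrt N+2 .$$

*Proof:* The function (5) is at least $-1$ on $[1,\infty)$, so Lemma 1 gives $Q(\rho)\le N-1$. Thus $\rho-1\le\sqrt{N/A}+B/A$. Here $A^{-1/2}=2-\sqrt2$ and $B<A$. The lower bound is proved in Appendix C. ∎

### B. Analysis of CE

The CE conditions hold separately on each channel. However, a user may visit a channel only when the whole system is congested, so its throughput there cannot be compared with the constant $v$. We therefore use a random benchmark that is common to all channels.

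**Lemma 2.** *For any $f$, any CE and any $\eta\in(0,1]$, there is a random variable $V>0$ such that $\mathbf E[V]\le u_{\min}$ and, for every $m$,*

$$\mathbf E[V^{-\eta}(e_m-V)]\le0,\tag{7}$$

$$\mathbf E[s_mV]\le\mathbf E[w_mf(s_m)].\tag{8}$$

*Proof:* Let $U'(x)=x^{-\eta}$. Choose a probability vector $\beta$ maximizing $\mathbf E[U(\sum_k\beta_ke_k)]$, and put $V=\sum_k\beta_ke_k$. The objective is smooth because the $e_k$ are positive and take finitely many values. Its derivative toward the $m$th vertex of the simplex is nonpositive, which is (7). Inequality (1) gives $\mathbf E[V]\le u_{\min}$.

Definition 1 implies $\mathbf E[\mathbf 1\{a_n=m\}(r_n-e_k)]\ge0$ for every $k$, including $k=m$. Multiplying by $\beta_k$ and summing over $k$ and $n$ gives (8). ∎

**Theorem 3.** *Let $f\equiv1$. Every CE satisfies*

$$\sum_n\big(u_n/u_{\min}-3\big)_+^3\le2N.\tag{9}$$

*For all $N\ge3$,*

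$$(2N)^{1/3}-1\le\rho_{\rm CE}(N)\le(2N)^{1/3}+3 .$$

*The infimum of $J$ over all CE of all systems lies in $[J^*,16/21]$.*

*Proof:* Scale the values so that $u_{\min}=1$, and take $V$ from Lemma 2 with $\eta=1$. Put $Z_m=(s_m+1)V$. Then (7) and (8) give $\mathbf E[w_m/Z_m]\le1$ and $\mathbf E[Z_m]\le w_m+1$. Therefore

$$\mathbf E\Big[\frac{(w_m-Z_m)^2}{Z_m}\Big]=w_m\mathbf E\Big[\frac{w_m}{Z_m}\Big]-2w_m+\mathbf E[Z_m]\le1.\tag{10}$$

By Jensen's inequality, $w_m\le\mathbf E[Z_m]\le\mathbf E[s_mV]+1$. Since $\sum_ms_m=N$, this gives

$$\sum_m(w_m-1)_+\le N.\tag{11}$$

Suppose $s_m\ge1$ and let $r=w_m/s_m$. Then $Z_m\le2s_mV$ and $w_m-Z_m\ge s_m(r-2V)$, so

$$\frac{(w_m-Z_m)^2}{Z_m}\ge\frac{s_m(r-2V)_+^2}{2V}.\tag{12}$$

Put $Y_n=(r_n-2V-1)_+$. It is at most $(w_{a_n}-1)_+$ and at most $(r_n-2V)_+$. Multiply (12) by $2(w_m-1)_+$, sum over $m$, and use (10) and (11). The result is

$$\sum_n\mathbf E[Y_n^3/V]\le2N .$$

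Hölder's inequality gives

$$(u_n-3)_+^3\le(\mathbf E[Y_n])^3\le\mathbf E[Y_n^3/V]\,\big(\mathbf E[\sqrt V]\big)^2\le\mathbf E[Y_n^3/V].$$

This proves (9), and hence the upper bound on $\rho_{\rm CE}$. Theorem 1 gives $J\ge J^*$. The examples for the remaining claims are in Appendix C. ∎

## V. FAIRNESS WITH CONTENTION OVERHEAD

### A. Power-law loss functions

The exponents 2 and 3 of Section IV belong to two families.

**Theorem 4.** *Let $f(s)=s^{1-\alpha}$ for $s\ge1$, where $\alpha\ge1$ is fixed.*

1. *$\mathcal M_p$ is bounded over all CCE of all systems if and only if $p\le1+1/\alpha$. Moreover, $\rho_{\rm CCE}(N)=\Theta(N^{\alpha/(\alpha+1)})$.*
2. *$\mathcal M_p$ is bounded over all CE of all systems if and only if $p\le1+2/\alpha$. Moreover, $\rho_{\rm CE}(N)=\Theta(N^{\alpha/(\alpha+2)})$.*

*Proof:* See Appendix D. ∎

### B. When a fairness guarantee exists

The JFI depends on the second moment. Without overhead, this is exactly the critical moment for CCE, which makes the guarantee of Theorem 1 fragile.

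**Theorem 5.** *Let $f$ be positive and nonincreasing, and put $f_\infty=\inf_{s\ge1}f(s)$.*

1. *If $f_\infty>0$, every CCE has $J\ge f_\infty^2/4$. If $f_\infty=0$, the infimum of $J$ over CCE is zero.*
2. *If $\liminf_{s\to\infty}sf(s)=0$, the infimum of $J$ over CE is zero. For $f(s)=s^{1-\alpha}$ with $\alpha\ge1$, this infimum is positive if and only if $\alpha\le2$.*

*Proof:* See Appendix D. ∎

*Remark 2:* For $1<\alpha\le2$, vanishing swap regret keeps the JFI above a positive constant, while vanishing regret does not. For $\alpha>2$ neither does. NE have such a guarantee for every $\alpha$, by Proposition 1.

## VI. EXAMPLES AND DISCUSSION

### A. A small system

Let $f\equiv1$, and take four channels of value 1 and ten users. In each slot, user 1 is alone on a uniformly random channel. The other users are divided at random into triples on the remaining channels. Each of them receives $1/3$, and would receive $\frac13\cdot\frac12+\frac23\cdot\frac14=\frac13$ by switching. This is therefore a CE, with $\rho=3$ and $J=4/5$. It maximizes system throughput, so the unfairness is invisible to an efficiency measure.

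Table I collects the worst cases. The values 8/9 and 2 are attained by three users on two identical channels.

**TABLE I. Worst-case fairness for $f\equiv1$**

| | NE | CE | CCE |
|---|---|---|---|
| Infimum of $J$ | $8/9$ | in $[J^*,16/21]$ | $J^*=0.74250\ldots$ |
| Supremum of $\rho$ | $2$ | $(2N)^{1/3}+O(1)$ | $(2-\sqrt2)\sqrt N+O(1)$ |
| $\mathcal M_p$ bounded for | all $p$ | $p\le3$ | $p\le2$ |

### B. Impact of the number of channels

Large inequality requires many channels.

**Proposition 2.** *For $f\equiv1$, every CCE has $J\ge N/(N+2M)$ and $\rho\le1+\sqrt{2M}$.*

*Proof:* Scale so that $u_{\min}=1$, and let $h_0(x)=x-1+(x-2)_+^2/2$. On a channel with value $w$, load $s$ and entry rate $e$,

$$w(e-1)+1=w-s+\frac{(w-s-1)^2}{s+1}\ge s\,h_0(w/s),$$

where the right side is read as 0 when $s=0$. Sum over channels and take expectations. By (1) and convexity, $\sum_nh_0(u_n)\le M$. Since $h_0(x)\ge(x-1)^2/2$ for $x\ge1$, we get $\sum_n(u_n-1)^2\le2M$. This bounds $\rho$. It also bounds the variance of the $u_n$ by $2M/N$. Their mean is at least 1, so $1/J\le1+2M/N$. ∎

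### C. Impact of channel bonding

Suppose each user selects a set of channels from a common family of nonempty sets, and receives $r_n=\sum_{m\in a_n}w_m/s_m$. Here we do not require $N>M$. The square-root law survives this change, but the cube-root law does not.

**Proposition 3.** *In this model, every CCE has $J\ge J^*$ and $\rho\le(2-\sqrt2)\sqrt N+2$. For arbitrarily large $N$, there are CE with sets of size two and $\rho\ge\sqrt N/3$.*

*Proof:* Scale so that $u_{\min}=1$, and let $v_m=\mathbf E[e_m]$. The CCE condition gives $\sum_{m\in b}v_m\le1$ for each permitted set $b$. The function $h$ of (5) is convex with $h(0)<0$, so

$$h(r_n)\le\sum_{m\in a_n}v_m\,h\Big(\frac{w_m}{v_ms_m}\Big).$$

Sum over $n$ and apply (A.1) to each channel, with value $w_m/v_m$. Jensen's inequality then gives $\sum_nh(u_n)\le0$, from which both bounds follow as in Theorems 1 and 2.

For the example, take $K\ge6$ main channels of value $K$, each with its own $K$ auxiliary channels of value 2. An action is a main channel together with one of its auxiliary channels. One user takes a uniformly random action. The other $K(K-1)$ users are matched uniformly at random to the actions of the remaining main channels.

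The first user receives $K+2$, the maximum possible, and the others receive 3. Given its own action, any of the others receives at most $2+(K/2+2)/(K-1)\le3$ by switching. Thus this is a CE with $\rho=(K+2)/3\ge\sqrt N/3$. ∎

## VII. CONCLUSION

We determined how much fairness follows from the absence of regret in the channel selection game. With negligible overhead, the worst JFI falls from 8/9 to $0.74250\ldots$, and the largest throughput ratio grows as $\sqrt N$. Vanishing swap regret reduces this growth to $N^{1/3}$. It also preserves a positive JFI under power-law losses as severe as $f(s)=1/s$.

Two questions about CE remain open. For $f\equiv1$, we have located the worst JFI only between $0.7425$ and $0.7620$. For loss functions other than power laws, we have not fully characterized when it is positive.

## APPENDIX A: PROOF OF LEMMA 1

Scale so that $z=1$. We show that a channel with value $w$ and random load $s$ satisfies

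$$\mathbf E\Big[\frac w{s+1}\Big]\le1\ \Longrightarrow\ \mathbf E[s\,\Psi(w/s)]\le0,\tag{A.1}$$

where $s\Psi(w/s)=0$ for $s=0$. The lemma then follows from

$$\sum_nh(u_n)\le\sum_n\mathbf E[\Psi(r_n)]=\sum_m\mathbf E[s_m\Psi(w_m/s_m)]\le0 .$$

If $w\le2$, then $s\Psi(w/s)\le0$ for every $s$. If $w>2$, it suffices to prove that for all integers $s\ge0$,

$$s\,\Psi(w/s)\le\lambda(w)\Big(\frac w{s+1}-1\Big).\tag{A.2}$$

*Case 1: $s=0$ or $w/2\le s\le w-1$.* The left side is nonpositive and the right side is nonnegative.

*Case 2: $s>w-1$.* The left side equals $w-2s$, and (A.2) follows by taking $\sigma=s+1$ in (2).

*Case 3: $1\le s<w/2$.* Let $\sigma$ attain $\lambda(w)$, and put $\omega=\sigma/(\sigma-w)>1$. The integer $\sigma'=\lceil\sigma/s\rceil$ satisfies $w/s<\sigma'\le(\sigma+s-1)/s$ and $\sigma'/(\sigma'-w/s)\le\omega$. By (3),

$$s\,\lambda(w/s)\le2(\sigma+s-1)+(w-2s)\omega=\lambda(w)-2(s-1)(\omega-1)\le\lambda(w).$$

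Therefore $s\Psi(w/s)\le\lambda(w)\big(\frac w{2s}-1\big)$. Since $2s\ge s+1$, this implies (A.2). ∎

## APPENDIX B: THE CONSTANT $B$

Over real $d>0$, expression (3) is minimized at $d^*=\sqrt{x(x-2)/2}$. Rounding $x+d^*$ up to an integer increases it by at most 2. Hence

$$3x-2+2\sqrt{2x(x-2)}\le\lambda(x)\le2Ax,\tag{B.1}$$

with equality on the left when $x+d^*$ is an integer. In particular, $\Psi(x)/x^2\to A$ as $x\to\infty$.

Let $D(y)$ be the bracket in (4). For $y\le1$, $D(y)\le A-1$. For $y>1$, put $t=y-\sqrt{y^2-1}\in(0,1)$, so that $y=(1+t^2)/(2t)$. Substituting the left side of (B.1) gives

$$D(y)\le1+\sqrt2+\chi(t),\qquad\chi(t)=\frac{\sqrt2t^3-2\sqrt2t^2+(\sqrt2-1)t}{1+t^2}.\tag{B.2}$$

For $\delta\ge0$, let $p_\delta(t)=(1+t^2)(\chi(t)-\delta)$. Its derivative is a quadratic that is positive at 0 and negative at 1. Thus $p_\delta$ first increases and then decreases on $[0,1]$, and $\{\chi\ge\delta\}$ is an interval.

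*Upper bound.* For $\delta=0.0157$, direct evaluation gives

$$p_\delta(0.077)<-2\cdot10^{-5},\qquad0<p_\delta'(0.077)<0.002,\qquad p_\delta'(0.078)<0 .$$

The cubic is concave between these two points, so its maximum on $[0,1]$ is negative. Hence $B\le1+\sqrt2+0.0157<2.43$.

*Lower bound.* At $y=22-\sqrt{241}$ and $x=1+y$, we have $x+d^*=12$, so (B.2) is an equality. There $t=0.07767\ldots$ and $\chi(t)>0.0156$. Hence $B>1+\sqrt2+0.0156>2.4298$.

*Location of the supremum.* Both $\chi(0.07)$ and $\chi(0.09)$ are below $0.0156$. The supremum in (4) may therefore be restricted to $y\in[5.6,7.2]$. The function $\lambda$ is continuous, because it is locally a minimum of finitely many continuous functions. So the supremum is attained at some $y^*\le7.2$, and

$$\frac{y^*}{\Psi(1+y^*)+1}=\frac1{Ay^*-B}>\frac1{19}>\mu^*>0.\tag{B.3}$$

## APPENDIX C: CONSTRUCTIONS FOR THEOREMS 1–3

**Padding.** Given a CCE for any $f$, add a user who always occupies a new channel of value $u_{\min}$. By (1), this user has no profitable deviation. Another user entering the new channel receives at most $u_{\min}/2$. The result is a CCE with the same $\rho$. If the original distribution is a CE in which every $r_n$ is constant, the result is again such a CE. Padding preserves $N>M$.

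**Blocks.** Let $f\equiv1$, $x\ge4$ and $k\ge1$. Let $\sigma=S+1$ attain $\lambda(x)$. If $d<1$, increasing $d$ by one would lower (3). Hence $S\ge x$. Put

$$q=\frac{2(S+1-x)}{x(S-1)}\in(0,1).$$

Then

$$x\Big(\frac q2+\frac{1-q}{S+1}\Big)=1,\qquad\frac{1-q}q\,(2S-x)=\Psi(x).\tag{C.1}$$

A *block of type $x$* consists of:

- $K=\lceil k/q\rceil$ large channels of value $x$;
- $C=\lceil(K-k)(S-x)\rceil+1$ small channels of value 2;
- $k$ privileged users and $P=(K-k)S+C$ ordinary users.

Choose a profile uniformly among those in which every privileged user is alone on a large channel, every other large channel has $S$ ordinary users, and every small channel has one.

By (C.1), every large channel has mean entry rate at most 1. Every small channel has entry rate 1. A privileged user receives $x$, the largest value in the block. The ordinary users share equally a total of $(K-k)x+2C\in[P+1,P+2]$, so each has throughput in $[1+1/P,\,1+2/P]$.

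An ordinary user who always selects channel $m$ receives more than $e_m$ only when it was already assigned to $m$. The expected excess is $1/P$ on a small channel. On a large channel it is at most $\frac SP\cdot\frac{x}{S(S+1)}\le\frac1P$. Thus the block is a CCE. Also, (C.1) gives

$$k\Psi(x)\le P\le k\Psi(x)+2S.\tag{C.2}$$

Blocks with disjoint users and channels together form a CCE, because all throughputs are at least 1 and all mean entry rates are at most 1.

**Tightness in Theorem 1.** As $k\to\infty$, the ordinary throughputs in a block tend to 1. By (C.2), the pair $(\mu,\nu)$ of the block tends to

$$\Big(\frac{x-1}{\Psi(x)+1},\ \frac{(x-1)^2}{\Psi(x)+1}\Big).$$

For $x=1+y^*$, this point lies on the line $A\nu-B\mu=1$, and its first coordinate exceeds $\mu^*$ by (B.3). As $x\to\infty$, the point tends to $(0,1/A)$, which lies on the same line. Combining two blocks averages their limiting pairs in proportion to their numbers of users. We can therefore approach the point (6), and $J$ approaches $J^*$.

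**Lower bound in Theorem 2.** For $N\ge47$, take $k=1$ and $x=\sqrt{N/A}\ge4$. By (3), $2S+1\le\lambda(x)$. So by (C.2) and (B.1), the block has at most

$$\Psi(x)+\lambda(x)=x\lambda(x)/2\le Ax^2=N$$

users. Pad it to $N$ users. Since $P\ge\Psi(x)\ge2x$, we have $\rho\ge x/(1+2/P)\ge x-1$.

For $10\le N\le46$, pad the example of Section VI-A, which has $\rho=3$. For $N\le9$, the claimed bound is below 1.

**Identical channels.** Let $f$ be arbitrary, $L\ge2$ and $M>k\ge1$. Take $M$ channels of value 1, with $k$ privileged users and $(M-k)L$ ordinary users. Choose a profile uniformly among those in which each privileged user is alone and every other channel has load $L$.

Privileged users receive the maximum possible throughput. Given an ordinary user's channel, any other channel holds a privileged user with probability $k/(M-1)$. The distribution is therefore a CE if

$$g(L)-g(L+1)\ge\frac k{M-1}\big(g(2)-g(L+1)\big).\tag{C.3}$$

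Every $r_n$ is constant, and $\rho=1/g(L)$.

**Examples for Theorem 3.** For $f\equiv1$, condition (C.3) holds with $M=1+kL(L-1)/2$.

For $N\ge4$, take $k=1$ and $L=\lfloor(2N)^{1/3}\rfloor$. This uses $1+L^2(L-1)/2\le N$ users, so padding gives $\rho_{\rm CE}(N)\ge L$. For $N=3$, the claimed bound is below 1.

Taking $L=4$ instead gives

$$J=\frac{(24k+4)^2}{(21k+4)(36k+4)}\to\frac{16}{21}\quad\text{as }k\to\infty.\qquad∎$$

## APPENDIX D: PROOFS OF THEOREMS 4 AND 5

**Upper bounds in Theorem 4.** Scale so that $u_{\min}=1$, and put $\eta=1/\alpha$ and $c=2^\alpha$. On an occupied channel with value $w$ and load $s$, the throughput $r=ws^{-\alpha}$ and the entry rate $e$ satisfy

$$r\le ce,\qquad sr^\eta=w^\eta.\tag{D.1}$$

Call a channel *large* if $w\ge c$. By (1) and Jensen's inequality, $w(\mathbf E[s]+1)^{-\alpha}\le1$. A large channel therefore has $\mathbf E[s]\ge w^\eta-1\ge w^\eta/2$, and

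$$\sum_{m\text{ large}}w_m^\eta\le2N.\tag{D.2}$$

At a CCE, convexity together with (D.1) and (D.2) gives

$$\sum_nu_n^{1+\eta}\le Nc^{1+\eta}+\sum_{m\text{ large}}w_m^\eta\,c\,\mathbf E[e_m]\le4cN .$$

Thus $\mathcal M_{1+\eta}$ is bounded.

At a CE, take $V$ from Lemma 2 with this $\eta$. For a fixed channel, put

$$\ell=(w/V)^\eta,\qquad\Delta=(\ell-s-1)(e-V).$$

The two factors have the same sign, so $\Delta\ge0$. Using $(s+1)e=wf(s+1)$, (7) and (8),

$$\mathbf E[\Delta]\le\mathbf E[V]+\mathbf E\big[w(f(s)-f(s+1))\big]\le1+(\alpha-1)c\le\alpha c.\tag{D.3}$$

Here $w(f(s)-f(s+1))$ is negative for $s=0$, and is at most $(\alpha-1)r\le(\alpha-1)ce$ for $s\ge1$.

Suppose $s\ge1$ and $r\ge c^2V$. Then $e\ge cV$, so $s+1\le\ell/2$ and $V\le e/2$. Hence $\Delta\ge\ell e/4\ge\ell r/(4c)$. With $p=1+2\eta$, (D.1) now gives

$$4c\,w^\eta\Delta\ge s\,r^pV^{-\eta}.$$

Put $Y_n=(r_n-c^2V-c)_+$. If $Y_n>0$, then user $n$ is on a large channel and $r_n\ge c^2V$. So by (D.2) and (D.3),

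$$\sum_n\mathbf E[Y_n^pV^{-\eta}]\le8\alpha c^2N .$$

Since $\eta/(p-1)=1/2$, Hölder's inequality gives

$$(\mathbf E[Y_n])^p\le\mathbf E[Y_n^pV^{-\eta}]\,\big(\mathbf E[\sqrt V]\big)^{p-1}\le\mathbf E[Y_n^pV^{-\eta}].$$

As $u_n\le\mathbf E[Y_n]+c^2+c$, the moment $\mathcal M_{1+2\eta}$ is bounded in terms of $\alpha$.

In both cases, lower moments are bounded because $u_n\ge1$. The upper bounds on $\rho$ follow from $\rho^p\le N\mathcal M_p$.

**A CCE for general $f$.** Let $S\ge4$, $x=1/(2g(S))\ge2$ and $K=\lceil x\rceil+1$. Take $K$ channels of value $x$ and $2(K-1)S$ channels of value 2. Take one privileged user and $P=3(K-1)S$ ordinary users. Assign them at random as in a block, with $S$ ordinary users on each of $K-1$ channels of value $x$.

The privileged user receives $x$, the maximum possible. An ordinary user has throughput $\frac13\cdot\frac12+\frac23\cdot2=\frac32$. Always selecting one channel of value 2 gives it at most $1+2/P\le3/2$. Always selecting one channel of value $x$ gives it at most $\frac12+\frac x{2K}\le1$. So this is a CCE, with

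$$\rho=\frac1{3g(S)},\qquad N\le6xS=\frac{3S}{g(S)}.\tag{D.4}$$

**A CE for general $f$.** Since $f$ is nonincreasing, $g(L)-g(L+1)\ge g(L)/(L+1)$ and $g(2)\le1/2$. Thus (C.3) holds with $k=1$ and $M-1=\lceil L/g(L)\rceil$. This gives a CE with

$$\rho=\frac1{g(L)},\qquad N\le\frac{2L^2}{g(L)}.\tag{D.5}$$

**Lower bounds in Theorem 4.** For $g(s)=s^{-\alpha}$, (D.4) gives $\rho=S^\alpha/3$ with $N\le3S^{\alpha+1}$. Likewise, (D.5) gives $\rho=L^\alpha$ with $N\le2L^{\alpha+2}$. Since $\mathcal M_p\ge\rho^p/N$, the moments are unbounded for $p>1+1/\alpha$ and $p>1+2/\alpha$, respectively. Padding gives the stated orders of $\rho$ for all large $N$.

**Proof of Theorem 5.** Suppose $f_\infty>0$. Evaluate a CCE in the game with the same values and no overhead, and call the resulting quantities $u_n^0$ and $v^0$. Then $u_n\le u_n^0$ and $v^0\le u_{\min}/f_\infty$. Corollary 1 gives $\mathcal M_2\le4/f_\infty^2$, so $J\ge1/\mathcal M_2\ge f_\infty^2/4$.

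In each of the two examples above, all users but one have throughput $u_{\min}$. Therefore

$$J\le\frac{(N+\rho)^2}{N\rho^2}\le\frac{2N}{\rho^2}+\frac2N .$$

By (D.4), the CCE has $J\le54f(S)+2/N$. By (D.5), the CE has $J\le4Lf(L)+2/N$. Since $N\to\infty$ with $S$ or $L$, both statements about a zero infimum follow.

For power laws, the second statement covers $\alpha>2$. For $\alpha\le2$, Theorem 4 bounds $\mathcal M_2$ at every CE, and $J\ge1/\mathcal M_2$. ∎
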